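\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\emph}[1]{\textbf{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\leads}{\rightsquigarrow}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\profit}{profit}
\DeclareMathOperator{\ch}{ch}

\title{The Number of Polychrony Groups in Homogeneous Networks of Threshold Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the ways in which $n$ external stimuli can make a node fire in a network of threshold two, with integer delays, whose nodes form an abelian group and whose edges are translation invariant. A trigger is an inclusion-minimal set of stimuli that makes a prescribed node fire at a prescribed time. Suppose that each node has $d+1$ inputs. If their space-time vectors are linearly dependent, then there are infinitely many triggers of some fixed size. If they are independent, then the number of triggers of size $n$ is exponential for $d=1$ and is $\bigl(\Theta(n^{d-1}/\log^d n)\bigr)^n$ for every $d\geq2$. In the last case, the same estimate holds for the chinampas with $n$ stimuli, and almost all of them last for a time of order $n/\log n$.

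The case $d=2$ is Toom's majority automaton. Although this automaton is stable under noise, it therefore has $\bigl(\Theta(n/\log^2n)\bigr)^n$ minimal sets of $n$ faults that cause a given error. We deduce that its low-noise series diverge for generic fault rates that vary in space and time, and for two runs whose noises have almost any correlation. We do not decide the convergence for a single run at a constant rate.
\end{abstract}

\section{Introduction}

In a network with transmission delays, the effect of a stimulus depends on the moment at which it is applied. A few well-timed stimuli may produce signals that meet at other vertices and start a long chain reaction. Izhikevich \cite{Izh} observed in simulations that such time-locked patterns, the polychrony groups, far outnumber the neurons that carry them, and he proposed that they represent memories. This makes their number a basic quantity of the theory.

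Dolores-Cuenca, Arciniega-Nev\'arez, Nguyen, Zou, Van Popering, Crock, Erlebacher and Mendoza-Cortes \cite{Chin} turned the subject into combinatorics. They considered a directed path in which a vertex fires when two signals reach it together. They encoded its cascades by graphs called chinampas, and enumerated the chinampas in which the responses exceed the stimuli by zero or one. We keep their firing rule, allow any homogeneous network with integer delays, and ask two questions:

\begin{itemize}
\item In how many ways can $n$ stimuli, none of which can be omitted, make a given vertex fire at a given time?
\item How long does a typical cascade with $n$ stimuli last?
\end{itemize}

Let $M(n)$ be the number in the first question. Suppose that each vertex has $d+1$ inputs, whose space-time vectors are linearly independent; otherwise, $M(n)$ is infinite for some $n$. The path is the case $d=1$, and there $M(n)$ grows exponentially. Our main result, Theorem~\ref{thm:main}, says that for $d\geq2$ there are constants $c,C>0$, depending only on $d$, with
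\begin{equation}\label{eq:main}
\left(\frac{c\,n^{d-1}}{(\log n)^d}\right)^{n}\leq M(n)\leq\left(\frac{C\,n^{d-1}}{(\log n)^d}\right)^{n}\qquad(n\geq2).
\end{equation}
In particular, $M(n)=(n!)^{d-1+o(1)}$. Under the same hypotheses, Theorem~\ref{thm:typical} gives the same order of growth for chinampas and answers the second question: the duration is of order $n/\log n$.

The result also concerns a well-studied cellular automaton. For $d=2$, the network is Toom's north-east-center majority rule, and $M(n)$ counts the minimal sets of $n$ faults that cause an error at a given site and time. Toom \cite{Toom} proved that this rule is stable under noise by summing over an exponential family of contours. By \eqref{eq:main}, the corresponding sum over the minimal sets of faults diverges at every positive noise level. Theorem~\ref{thm:noise} shows that, in two settings, this divergence survives all cancellations and produces probabilities that are not analytic at zero noise.

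Sections \ref{sec:networks} and \ref{sec:triggers} contain the definitions and the geometry of activation diagrams. Section \ref{sec:toom} discusses earlier work on Toom's automaton and derives the estimate that we need from it. In Section \ref{sec:count}, we prove \eqref{eq:main}. The lower bound comes from a tree of stimuli, almost all of which can be moved independently while remaining indispensable. The upper bound compares the surface of a cascade, where stimuli can be placed freely, with the cost of building that surface. Section \ref{sec:noise} treats the low-noise series.

\section{Homogeneous Signal Flow Graphs}\label{sec:networks}

\subsection{Base and Activation Diagrams}

Let $\Gamma$ be an abelian group, let $d\geq1$, and put $D=d+1$. A \emph{homogeneous network} is given by $D$ distinct pairs
\[
u_i=(g_i,t_i)\in\Gamma\times\Z,\qquad t_i\geq1 .
\]
It has an edge $x\to x+g_i$ of delay $t_i$ for each $x\in\Gamma$ and each $i$. Its \emph{base diagram} is the directed graph on $\Gamma\times\Z$ with edges $v\to v+u_i$. The second coordinate is the time.

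A set of vertices of the base diagram is \emph{closed} if it contains each vertex that has at least two predecessors in it. Given a set $P$ of \emph{primary} vertices, or stimuli, let $[P]$ be the smallest closed set containing $P$. It is the union of the sets $[Q]$ over the finite subsets $Q$ of $P$. The vertices of $[P]$ are \emph{active}, and those with at least two active predecessors are \emph{secondary}. Following \cite{Chin}, we say that $P$ is \emph{non-redundant} if no primary vertex is secondary. The \emph{profit} of a finite non-redundant set is the number of secondary vertices minus $|P|$, that is, $|[P]|-2|P|$.

We count three kinds of sets:
\begin{itemize}
\item A \emph{trigger} is an inclusion-minimal set $P$ with $0\in[P]$.
\item A \emph{polychrony group}, or simply a group, is a finite, nonempty, non-redundant set $P$ for which $[P]$ is connected as an undirected graph.
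\item A \emph{chinampa} is, as in \cite{Chin}, a group of nonnegative profit in which the secondary vertices form a connected set and each primary vertex has a secondary successor.
\end{itemize}
Let $M(n)$ be the number of triggers of size $n$. Let $G(n)$ and $\ch(n)$ be the numbers of groups and of chinampas of size $n$, up to translation.

\begin{example}\label{ex:grid}
The \emph{directed grid} has $\Gamma=\Z^d$, a self-edge at each vertex, one edge in each positive coordinate direction, and all delays equal to one. For $d=1$, it is the two-sided infinite version of the path of \cite{Chin}.
\end{example}

Maier and Miller \cite{MM} studied the same firing rule numerically on random networks. They counted groups started by two stimuli and found no qualitative difference between one and two dimensions. On directed grids, we will see that the dimension governs the count when the number of stimuli is large.

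\subsection{Free Networks}

We call the network \emph{free} if $u_1,\dots,u_D$ are linearly independent over $\Z$. Directed grids are free.

\begin{proposition}\label{prop:dependent}
If the network is not free, then some finite set of stimuli activates vertices at arbitrarily late times, and $M(n)=\infty$ for some $n$.
\end{proposition}

\begin{proof}
Since the delays are positive, a nontrivial relation can be written as
\[
u=\sum_{i\in I}a_iu_i=\sum_{j\in J}a_ju_j,
\]
with positive integer coefficients and disjoint nonempty sets $I$ and $J$. Choose two doubly infinite directed paths $\gamma$ and $\gamma'$, invariant under translation by $u$, whose steps have indices in $I$ and in $J$, respectively. The sumset $\gamma+\gamma'$ is a finite union of orbits under this translation, so it has finitely many vertices in each bounded interval of time. Each of its vertices has two distinct predecessors in it.

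Let $P$ consist of the vertices of $\gamma+\gamma'$ with time in $[0,\max_i t_i)$. By induction on time, $[P]$ contains every $v\in\gamma+\gamma'$ of nonnegative time. For each such $v$, choose a minimal $P_v\subseteq P$ with $v\in[P_v]$. The sets $P_v-v$ are triggers of size at most $|P|$, and infinitely many of them are distinct.
\end{proof}

In a free network, the components of the base diagram are translates of one copy of $\Z^D$, with edges $x\to x+e_i$. Therefore, $M$, $G$ and $\ch$ depend only on $d$. From now on, we work in $\Z^D$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\section{Triggers and Chinampas}\label{sec:triggers}

We order $\Z^D$ coordinatewise and write $x\vee y$ and $x\wedge y$ for the coordinatewise maximum and minimum. The \emph{level} of $x$ is $|x|=x_1+\dots+x_D$. We put $\Lambda_n=\{-n+1,\dots,0\}^D$. A set that is stable under $\vee$ is closed, since a vertex is the maximum of any two of its predecessors.

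\subsection*{The Past of a Vertex}

Inside a closed set $A$, we write $x\leads y$ if there is a directed path in $A$ from $x$ to $y$, possibly with no edges. The first lemma is a form of the standard diamond argument.

\begin{lemma}\label{lem:join}
Let $(x_r)$ and $(y_s)$ be directed paths in a closed set $A$, with $x_0=y_0$. Then all the vertices $x_r\vee y_s$ lie in $A$. In particular, $z\leads x$ and $z\leads y$ imply $x\leads x\vee y$ and $y\leads x\vee y$.
\end{lemma}

\begin{proof}
We use induction on $r+s$, the case $rs=0$ being clear. Each of $x_r\vee y_{s-1}$ and $x_{r-1}\vee y_s$ exceeds $x_{r-1}\vee y_{s-1}$ by zero or by a unit vector. Their maximum $x_r\vee y_s$ either equals one of them or has them as two distinct predecessors.
\end{proof}

Let $P$ be finite and $v\in A=[P]$. The \emph{past} of $v$ is $B(v)=\{x\in A: x\leads v\}$. The \emph{depth} of $v$ is the largest number of vertices on a directed path in $A$ ending at $v$.

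\begin{lemma}\label{lem:past}
With this notation, the following hold.
\begin{itemize}
\item[(a)] $B(v)\subseteq[P\cap B(v)]$.
\item[(b)] For each $i$, there is $w\in P\cap B(v)$ with $w_i=v_i$. Consequently, $A$ is finite and $|P\cap B(v)|\geq\depth(v)/D$.
\item[(c)] If $v+e_i\notin A$ and $v'=v+se_i\in A$ with $s>0$, then $B(v)\cap B(v')=\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
The levels in $A$ are bounded below. Part (a) follows by induction on the level, since $B(v)$ contains all active predecessors of its elements.

An active vertex that is not primary has an active predecessor with the same $i$th coordinate. Repeating this step leads to $w$. Along a directed path with $\depth(v)$ vertices ending at $v$, some coordinate takes at least $\depth(v)/D$ values, and each of these is also taken on $P\cap B(v)$. This proves (b).

If the pasts in (c) met, Lemma \ref{lem:join} would give $v\leads v'$. Such a path must pass through $v+e_i$.
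\end{proof}

The existence of the spike in the next statement was shown in \cite{Chin} for chinampas on the path.

\begin{proposition}\label{prop:spike}
Each group $P$ has a unique active vertex whose past is $[P]$, called its \emph{spike}. If the spike is $0$ and $|P|=n$, then $[P]\subseteq\Lambda_n$. Each trigger is a group with spike $0$, and it is a chinampa if its profit is nonnegative.
\end{proposition}

\begin{proof}
Each active vertex leads to a vertex without active successors, which is unique by Lemma \ref{lem:join}. Adjacent active vertices lead to the same one, so connectedness gives the spike. The values of a coordinate on $[P]$ form an interval of integers. By Lemma \ref{lem:past}(b), this interval has at most $n$ elements.

Let $P$ be a trigger. Lemma \ref{lem:past}(a) and minimality give $P\subseteq B(0)$. Hence, $[P]$ is connected and lies below $0$. A primary vertex that is secondary could be omitted, so $P$ is non-redundant. Thus, $P$ is a group with spike $0$.

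Suppose that the profit is nonnegative, so that $0\notin P$. Let $w\in P$. Each vertex of $[P]\setminus[P\setminus\{w\}]$ other than $w$ is secondary and has a predecessor in that set. Going backward from $0$, we obtain a directed path $w=y_0,y_1,\dots,y_q=0$ on which $y_1,\dots,y_q$ are secondary. In particular, $w$ has a secondary successor.

Given a secondary vertex $v$, take this path for some $w\in P\cap B(v)$. By Lemma \ref{lem:join}, the vertices $z=v\vee y_s$ form an active path from $v$ to $0$, with possible repetitions. If $z$ differs from both $v$ and $y_s$, then the paths $v\leads z$ and $y_s\leads z$ end with steps in different directions, so $z$ is secondary. Otherwise, $z=v$, or $z=y_s$ with $s\geq1$. Therefore, the secondary vertices form a connected set.
\end{proof}

In particular, $M(n)\leq G(n)<\infty$. From now on, all groups are translated so that their spike is $0$. The \emph{height} $H(P)$ of a group is the depth of its spike. The time between its first stimulus and its spike lies between $(H(P)-1)\min_i t_i$ and $(H(P)-1)\max_i t_i$.

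\begin{lemma}\label{lem:monotone}
We have $M(1)=1$, $M(2)\geq1$, and $M(n+1)\geq2M(n)$ for $n\geq2$.
\end{lemma}

\begin{proof}
The first two claims are clear. Let $P$ be a trigger of size $n\geq2$, let $(i,j)$ be $(1,2)$ or $(2,1)$, and put $y=e_i-e_j$. The only vertex $x\leq0$ that shares a successor with $y$ is $0$, and that successor is $e_i$. Hence, $[R]\cup\{y\}$ is closed for each proper subset $R$ of $P$. It follows that $P\cup\{y\}$ is a minimal set activating $e_i$. Its translate by $-e_i$ is a trigger whose only element of level $-1$ is $-e_j$. This trigger determines $(i,j)$ and $P$.
\end{proof}

\section{Cascades and Toom's Automaton}\label{sec:toom}

\subsection{Stimuli as Faults}

On the directed grid with $d=2$, a vertex takes the majority of its own state and the states of two neighbors. Up to a reflection, this is Toom's north-east-center rule. We regard the inactive configuration as the correct one, and obtain the dictionary of Table \ref{table:dictionary}.

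\begin{table}[ht]
\centering
\caption{The planar grid as a cellular automaton.}\label{table:dictionary}
\begin{tabular}{ll}
\hline
\textbf{Activation diagram}&\textbf{Toom's automaton}\\
\hline
Primary vertex&Fault\\
Active vertex&Error\\
Trigger&Minimal set of faults causing an error at the origin\\
\hline
\end{tabular}
\end{table}

Toom's proof of stability \cite{Toom}, simplified by Berman and Simon \cite{BS} and by G\'acs \cite{Gacs}, attaches to each error a connected graph in which a fixed proportion of the vertices are faults. Swart, Szab\'o and Toninelli \cite{SST} trace to a note of Preskill the idea of reading this proof as a count of minimal explanations of the error. They use a variant of that notion and point out that its relation with Toom's contours is not straightforward. To our knowledge, the growth of the number of minimal sets of faults had not been determined.

For bond percolation on undirected graphs, Easo, Severo and Tassion \cite{EST} proved a converse to the Peierls argument: uniform percolation at some parameter below one forces an exponential bound on the number of minimal cutsets. Bassil \cite{Bas} constructed graphs on which the analogue for site percolation fails. By \eqref{eq:main}, the analogue for stable cellular automata fails for Toom's rule itself. Minimal generating sets have also been studied in undirected bootstrap percolation, by Morris \cite{Mor} for their size, and by Elvey Price, Schabanel and Th\'evenin \cite{EPST} for the number of bases of a triangle.

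\subsection{Long Active Paths Are Unlikely}

The two lemmas of this subsection are known in substance. We prove them to have them in all dimensions and in the form that we need. The first is Toom's lemma, with the proof of \cite{BS,Gacs}. Two vertices are \emph{$*$-adjacent} if their $\ell^\infty$-distance is one.

\begin{lemma}\label{lem:toom}
If $Q$ is finite and $v\in[Q]$, then there is a finite $*$-connected set $T\ni v$ with $|T|\leq(D+1)|T\cap Q|$.
\end{lemma}

\begin{proof}
Link each vertex of $[Q]\setminus Q$ to two of its active predecessors, called its causes. Consider the graph of these links on the active vertices of level at most $t$. A cluster of level $t$ is a nonempty intersection $K$ of a component of this graph with the level $t$. Let $Q(K)$ be the set of elements of $Q$ in that component. Distinct clusters of the same level have disjoint sets $Q(K)$, and an element of $Q$ is a cluster by itself.

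Put $\varphi_i(x)=x_i-|x|/D$, so that $\sum_i\varphi_i=0$. Take any vertices $v^1,\dots,v^D$ of a cluster $K$, called poles, and let $\sigma=\sum_i\varphi_i(v^i)$. We claim that there are an integer $s$ and a $*$-connected set $T$, containing the poles and at least $s$ elements of $Q(K)$, such that
\[
|T|\leq s+D(s-\sigma-1).
\]
The lemma is the case in which all poles equal $v$.

We use induction on the level. If $K$ is a single element of $Q$, take $T=K$ and $s=1$. Otherwise, each $v^i$ has a cause $y^i$ with the same $i$th coordinate, and $\sum_i\varphi_i(y^i)=\sigma+1$. Form a graph whose nodes are the clusters containing causes of vertices of $K$. Each $x\in K$ gives an edge between the clusters of its two causes, and we call these causes the ends of the edge. This graph is connected by the definition of $K$. Take a minimal subtree containing the clusters of $y^1,\dots,y^D$, and let its nodes be $K_1,\dots,K_m$.

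The $i$th pole of $K_j$ is defined to be $y^i$ if $y^i\in K_j$. Otherwise, it is the end in $K_j$ of the first edge on the way to the cluster of $y^i$. Let $\sigma_j$ be the resulting sum for $K_j$. An edge with ends $x-e_a$ and $x-e_b$ supplies exactly one $i$th pole for each $i$. Since $\varphi_i(x-e_a)=\varphi_i(x)+1/D-\mathbf 1_{i=a}$, this edge contributes at least $-1$ to $\sum_j\sigma_j$. Therefore,
\[
\sum_j(\sigma_j+1)\geq(\sigma+1)-(m-1)+m=\sigma+2 .
\]
Let $T_j$ and $s_j$ be given by induction, and put $T=\{v^1,\dots,v^D\}\cup\bigcup_jT_j$ and $s=\sum_js_j$. By minimality of the subtree, both ends of each edge are poles, so $T$ is $*$-connected. Finally, $|T|\leq D+s+D(s-\sigma-2)$.
\end{proof}

Let $X_\lambda$ be the random subset of $\Z^D$ that contains each vertex independently with probability $\lambda$. More general estimates of the following kind are due to Hartarsky and Toninelli \cite{HT}.

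\begin{lemma}\label{lem:tail}
There is $\lambda_0>0$, depending only on $d$, such that for $0<\lambda\leq\lambda_0$ and $\ell\geq1$ we have $\Prob(0\in[X_\lambda])\leq C\lambda\leq1/2$ and
\[
\Prob\bigl([X_\lambda]\text{ contains a directed path with $\ell$ vertices ending at }0\bigr)\leq\lambda^{c\ell}.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be such a path. For each $v\in\gamma$, choose $T_v$ by applying Lemma \ref{lem:toom} to a finite subset of $X_\lambda$. Go through these sets in decreasing order of size, keeping each one that is disjoint from those already kept. Each vertex of $\gamma$ is within $\ell^\infty$-distance $2|T_v|-2$ of some $v$ whose set is kept. As $\gamma$ has at most one vertex on each level, $\ell\leq4D\sum|T_v|$, where the sum is over the kept sets.

The union $U$ of $\gamma$ and the kept sets is $*$-connected, contains $0$, and satisfies $\ell\leq|U|\leq K|U\cap X_\lambda|$, with $K=(4D+1)(D+1)$. There are at most $C^s$ ways to choose a $*$-connected set containing $0$ with at most $Ks$ vertices, together with $s$ of its vertices. The probability is thus at most $\sum_{s\geq\lceil\ell/K\rceil}(C\lambda)^s$. For small $\lambda_0$, this gives both claims, the first being the case $\ell=1$.
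\end{proof}

\section{Enumeration of Triggers and Chinampas}\label{sec:count}

We write
\[
\tau=\frac{n}{\log n},\qquad \Phi=\frac{\tau^d}{n}=\frac{n^{d-1}}{(\log n)^d}.
\]

\subsection{Building Triggers}

In this subsection, $d\geq2$. We first describe the construction in words. A large box can be activated by stimuli along $D$ of its edges. A further stimulus on a face of the box adds one layer to the part of that face lying above it. A chain of such stimuli, each resting on the layer of the previous one, builds a staircase. We place many chains side by side, leaving each stimulus room to move. To make every chain necessary, we put at its end a stimulus that rests on it and adds a layer in a second direction. These new stimuli form chains in turn, and after $d$ rounds a single chain remains.

Fix positive integers $k$ and $b$, and put $\beta=3d+b+2$. For a vector $a=(a_1,\dots,a_d)$ of nonnegative integers, define
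\[
h_d(a)=k-a_d,\qquad h_i(a)=2h_{i+1}(a)-a_i\quad(i<d),\qquad z_m(a)=\sum_{j<m}8^ja_j\quad(m\leq D).
\]
A \emph{label} of \emph{type} $i\in\{1,\dots,d\}$ is a pair $(i,a)$ with $a_1=\dots=a_{i-1}=0$ and $h_j(a)\geq1$ for all $j$. We assign to it the vertex $w=w(i,a)\in\Z^D$ given by
\begin{equation}\label{eq:vertex}
w_m=\begin{cases}h_m(a)&\text{if }m\leq i,\\ -\beta z_m(a)-o_m&\text{if }m>i.\end{cases}
\end{equation}
For $i\geq2$, the \emph{offsets} are $o_m=3(d-i+1)$. For each label of type one, the offsets $o_2,\dots,o_D$ are chosen arbitrarily in $\{3d,\dots,3d+b-1\}$. Let $W$ be the set of all these vertices.

\begin{remark}\label{rmk:apart}
All offsets lie in $[3,\beta-3]$. Let $w=w(i,a)$ and $w'=w(i',a')$, and let $m>\max(i,i')$. If $z_m(a')<z_m(a)$, then $w'_m\geq w_m+6$. Hence,
\begin{equation}\label{eq:compare}
w'_m\leq w_m+1\quad\Longrightarrow\quad z_m(a')\geq z_m(a).
\end{equation}
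Distinct labels of type $i$ differ in some $z_m$ with $m>i$. For labels of different types, either $z_D$ differs or the last coordinates differ by a difference of offsets, which is at least three. Thus, the vertices of distinct labels are at $\ell^\infty$-distance at least three. We identify labels with their vertices.
\end{remark}

We make $W$ into a tree with root $w(d,0)$. The children of $w(i,a)$ are $w(i,a+e_i)$, if $h_i(a)\geq2$, and $w(i-1,a)$, if $i\geq2$. Each vertex other than the root has exactly one parent, namely $w(i,a-e_i)$ if $a_i>0$, and $w(i+1,a)$ if $a_i=0$. For $w=w(i,a)$, Equation \eqref{eq:vertex} gives two facts:
\begin{itemize}
\item[(S1)] For $j<i$, the descendant $w(j,a)$ is at most $w-e_i$, and its $j$th coordinate is $w_j$.
\item[(S2)] If $w_i\geq2$, the child $w(i,a+e_i)$ is at most $w-e_i$, and its $i$th coordinate is $w_i-1$.
\end{itemize}

The next lemma will show that one chain cannot substitute for another.

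\begin{lemma}\label{lem:separate}
Let $(i,a)$ and $(i,a')$ be labels with $h_i(a')\geq h_i(a)-1$ and $z_m(a')\geq z_m(a)$ for all $m>i$. Then $a'=a$ or $a'=a+e_i$. In particular, $a'=a$ if $h_i(a')\geq h_i(a)$.
\end{lemma}

\begin{proof}
Put $q=d-i$. For $0\leq j\leq q$, let $\delta_j=a'_{i+j}-a_{i+j}$ and $s_j=\sum_{l\leq j}8^l\delta_l$. By hypothesis, $s_j\geq0$. Summation by parts gives
\[
1\geq h_i(a)-h_i(a')=\sum_{j=0}^q2^j\delta_j=\frac34\sum_{j<q}4^{-j}s_j+4^{-q}s_q .
\]
Hence, $s_j\leq\frac43\,4^j$. This implies $\delta_0=s_0\in\{0,1\}$ and $s_j<8^j$ for $j\geq1$. For $j\geq1$, the number $s_j-s_{j-1}=8^j\delta_j$ then has absolute value less than $8^j$, so $\delta_j=0$.
\end{proof}

Choose $L\leq Cbk$ so that, for all choices of offsets, all coordinates of the vertices of $W$ are at least $-L$. Let $\xi=(-L,\dots,-L)$, and put
\[
S=\{\xi+se_i:0\leq s\leq L,\ 1\leq i\leq D\},\qquad v^*=w(d,0)\vee0 .
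\]
The set $S$ has $DL+1$ elements, and $[S]$ is the box $\{-L,\dots,0\}^D$.

\begin{proposition}\label{prop:pivotal}
For every choice of offsets, $v^*\in[S\cup W]$, but $v^*\notin[(S\cup W)\setminus\{u\}]$ for each $u\in W$.
\end{proposition}

\begin{proof}
Let $F$ be the set of vertices $x$ with $\xi\leads x$ in $[S\cup W]$. It contains the box, and it is stable under $\vee$ by Lemma \ref{lem:join}. We show that $W\subseteq F$ by induction from the leaves. For $w$ of type $i$, the vertex $w-e_i$ is the maximum of $w\wedge0$, which lies in the box, and of the descendants listed in (S1) and (S2). Thus, $w-e_i\in F$. Since $w$ is primary, $w\in F$. It follows that $v^*\in F$.

Now fix $u\in W$. Let $U$ be the set of its proper ancestors, and put $W'=W\setminus(U\cup\{u\})$. The set $W'$ contains all descendants of its elements, and it does not contain the root. Let $Z$ be the set of $x\in\Z^D$ with the following property:
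\begin{quote}
for each $i\leq d$ with $x_i\geq1$, there is $w'\in W'$ of type $i$ with $w'\leq x$ and $w'_i=x_i$.
\end{quote}
We call $w'$ an $i$-witness of $x$. The set $Z$ is stable under $\vee$, so it is closed. It contains $S$, and it contains $W'$ by (S1). It does not contain $v^*$, because $v^*_d=k$ and the root is the only label of type $d$ with $h_d=k$. Also $v^*\notin U$, because $v^*_D=0$. It therefore suffices to prove that $Z\cup U$ is closed.

By Remark \ref{rmk:apart}, no two vertices of $U$ share a successor. Suppose that $w=w(i,a)\in U$ shares a successor with a different vertex $x\in Z$. Then $x=w+e_l-e_m$ with $l\neq m$. Let $y\in U\cup\{u\}$ be the child of $w$ on the way to $u$. By \eqref{eq:compare}, each witness $w(i',a')$ of $x$ with $i'\leq i$ satisfies $z_j(a')\geq z_j(a)$ for all $j>i$. We apply Lemma \ref{lem:separate} in three cases:
\begin{itemize}
\item If $m\neq i$, then $x_i\geq h_i(a)\geq1$, and an $i$-witness of $x$ must be $w$.
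\item If $m=i$ and $y=w(i,a+e_i)$, then $x_i=h_i(a)-1\geq1$, and an $i$-witness of $x$ must be $y$.
\item If $m=i$ and $y=w(i-1,a)$, then $x_{i-1}\geq h_{i-1}(a)\geq1$. An $(i-1)$-witness $w(i-1,a')$ also satisfies $z_i(a')\geq0=z_i(a)$, so it must be $y$.
\end{itemize}
Each case is impossible, since neither $w$ nor $y$ is in $W'$. Thus, a vertex with two predecessors in $Z\cup U$ has both of them in $Z$, and belongs to $Z$.
\end{proof}

\begin{proposition}\label{prop:lower}
For $d\geq2$ and $n\geq2$, we have $M(n)\geq(c\Phi)^n$.
\end{proposition}

\begin{proof}
We may assume that $n$ is large. The labels of type $i$ correspond to the integer sequences $(h_i,\dots,h_d)$ with $1\leq h_d\leq k$ and $1\leq h_j\leq2h_{j+1}$. Their number is a polynomial in $k$ of degree $d-i+1$. Let $q(k)$ be this polynomial for $i=1$. Then
\[
|S\cup W|\leq q(k)+C(k^{d-1}+bk).
\]
Take the largest $k$ with $q(k)\leq n-\tau$. It has order $n^{1/d}$, so $k^{d-1}=o(\tau)$ and $q(k)\geq n-2\tau$. Take $b=\lfloor\eta\tau/k\rfloor$ with a small constant $\eta>0$. Then $|S\cup W|\leq n$ and $c\Phi\leq b^d\leq n^d$.

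For each of the $b^{dq(k)}$ choices of offsets, take a minimal subset of $S\cup W$ that activates $v^*$. By Proposition \ref{prop:pivotal}, its part outside the box is exactly $W$, which determines the offsets. Translating by $-v^*$, we obtain $b^{dq(k)}$ distinct triggers of size at most $n$. Since $M$ is nondecreasing by Lemma \ref{lem:monotone},
\[
nM(n)\geq b^{d(n-2\tau)}\geq(c\Phi)^ne^{-2dn}.\qedhere
\]
\end{proof}

\subsection{The Surface of a Group}

An \emph{exit} of a group $P$ is a pair $(y,i)$ with $y\in[P]$ and $y+e_i\notin[P]$. Let $N(P)$ be the number of exits. We first bound the number of groups in terms of their exits. The method of counting connected sets through the probability that each one is a random cluster is classical \cite{Kes}, and a form of it is used in \cite{EST}.

\begin{lemma}\label{lem:animals}
Let $\mathcal F$ be a family of groups of size $n$, each with at most $N$ exits. For $0<\lambda\leq\lambda_0$,
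\[
|\mathcal F|\leq\lambda^{-n}e^{C\lambda N}\,\Prob(X_\lambda\text{ contains a member of }\mathcal F).
\]
\end{lemma}

\begin{proof}
Let $P\in\mathcal F$ and $A=[P]$. Let $\partial A$ be the set of vertices outside $A$ that are $*$-adjacent to $A$. Exactly $2N(P)$ edges join $A$ to its complement, so $|\partial A|\leq CN$. Let $E_P$ be the event that $P\subseteq X_\lambda$ and that $Y=[X_\lambda\setminus P]$ avoids $\partial A$. The two conditions are independent, and the second holds if $[X_\lambda]$ avoids $\partial A$. Decreasing events are positively correlated by Harris's inequality \cite[Chapter 2]{Gri}. Hence, Lemma \ref{lem:tail} gives
\[
\Prob(E_P)\geq\lambda^n\,\Prob(0\notin[X_\lambda])^{|\partial A|}\geq\lambda^ne^{-C\lambda N}.
\]
Any two predecessors of a vertex are $*$-adjacent. Therefore, on $E_P$, two predecessors in $A\cup Y$ are both in $A$ or both in $Y$, and so $[X_\lambda]=A\cup Y$. It follows that $A$ is the component of $0$ in $[X_\lambda]$. By non-redundancy, $P$ is the set of vertices of $A$ with fewer than two predecessors in $A$. Thus, the events $E_P$ are disjoint, and we sum their probabilities.
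\end{proof}

A group of a given height may have a large surface because it contains many separate sheets. We measure this by counting disjoint pasts. From now on, $\ell$ ranges over $1,2,4,8,\dots$ in this section. Let $\nu(\ell)$ be the largest number of active vertices of depth at least $\ell$ with pairwise disjoint pasts. By Lemma \ref{lem:past}(b),
\begin{equation}\label{eq:nu}
\ell\,\nu(\ell)\leq D|P| .
\end{equation}

\begin{lemma}\label{lem:surface}
Every group satisfies $N(P)\leq C\sum_\ell\ell^d\nu(\ell)$.
\end{lemma}

\begin{proof}
Fix $i$ and $\ell$. Let $E$ be the set of vertices $y$ for which $(y,i)$ is an exit and $\ell\leq\depth(y)<2\ell$. Partition $\Z^D$ into a grid of cubes of side $\ell$. Each cube meets $\ell^d$ lines of direction $e_i$. In each cube, select a line carrying the most points of $E$ within that cube, and keep those points. The set $E'$ of kept points satisfies $|E|\leq\ell^d|E'|$.

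Two kept points in the same cube have disjoint pasts by Lemma \ref{lem:past}(c). Color the cubes by their position modulo three in each coordinate. Points in different cubes of the same color differ by more than $2\ell$ in some coordinate, so their pasts are also disjoint. Hence, $|E'|\leq3^D\nu(\ell)$.
\end{proof}

Let $d\geq2$. For a group of size $n$, define its \emph{cost} by
\[
r(P)=\max_{\ell\geq\sqrt n}\ell\,\nu(\ell)\in\{0,1,\dots,Dn\}.
\]
If $\ell\geq\sqrt n$ and $\nu(\ell)>0$, then $\ell\leq\min(r(P),H(P))$. We split the sum of Lemma \ref{lem:surface} at $\sqrt n$ and use \eqref{eq:nu} for the smaller scales. Both parts are bounded by geometric series, and we obtain
\begin{equation}\label{eq:surface}
N(P)\leq C\left(n^{(d+1)/2}+r(P)\min\bigl(r(P),H(P)\bigr)^{d-1}\right).
\end{equation}
Note that $n^{(d+1)/2}=o(\tau^d)$.

\begin{proposition}\label{prop:upper}
Let $d\geq2$ and let $n$ be large. The number of groups of size $n$ and cost $r=x\tau$ is at most
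\[
\bigl(C\,\Phi\,\max(1,x)^d\,e^{-cx}\bigr)^n .
\]
\end{proposition}

\begin{proof}
Let $\mathcal F$ be this family. Put $R=\max(r,\tau)$ and $\lambda=n/R^d$. For large $n$, we have $\lambda\leq1/\Phi\leq n^{-1/2}\leq\lambda_0$. By \eqref{eq:surface}, the members of $\mathcal F$ have at most $CR^d$ exits. Lemma \ref{lem:animals} gives
\[
|\mathcal F|\leq\bigl(C\Phi\max(1,x)^d\bigr)^n\,\Prob(X_\lambda\text{ contains a member of }\mathcal F).
\]
Since $n^{-cr}=e^{-cxn}$, it remains to bound the probability by $n^{-cr}$ when $r>0$.

Suppose that $P\in\mathcal F$ and $P\subseteq X_\lambda$. For some $\ell\geq\sqrt n$ dividing $r$, there are $r/\ell$ vertices $v\in\Lambda_n$ of depth at least $\ell$ in $[P]$ whose pasts are disjoint. By Lemma \ref{lem:past}(a), the set $P\cap B(v)$ alone guarantees that $v$ is active and has depth at least $\ell$ in $[X_\lambda\cap\Lambda_n]$. These $r/\ell$ increasing events therefore occur disjointly. By the van den Berg--Kesten inequality \cite[Chapter 2]{Gri}, the probability of their disjoint occurrence is at most the product of their probabilities. Lemma \ref{lem:tail} and a union bound now bound our probability by
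\[
\sum_{\ell\geq\sqrt n,\ \ell\mid r}\bigl(n^D\lambda^{c\ell}\bigr)^{r/\ell}\leq r\,n^{Dr/\sqrt n-cr/2}\leq n^{-cr/4}
\]
for large $n$.
\end{proof}

\subsection{The Number and the Shape of Cascades}

\begin{theorem}[Enumeration of triggers]\label{thm:main}
Consider a homogeneous network of threshold two with $d+1\geq2$ inputs per vertex.
\begin{itemize}
\item[(a)] If the network is not free, then $M(n)=\infty$ for some $n$.
\item[(b)] If it is free and $d=1$, then $2^{n-2}\leq M(n)\leq G(n)\leq C^n$ for all $n\geq2$.
\item[(c)] If it is free and $d\geq2$, then for all $n\geq2$,
\[
\left(\frac{c\,n^{d-1}}{(\log n)^d}\right)^{n}\leq M(n)\leq G(n)\leq\left(\frac{C\,n^{d-1}}{(\log n)^d}\right)^{n}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Proposition \ref{prop:dependent}. The lower bounds in (b) and (c) are Lemma \ref{lem:monotone} and Proposition \ref{prop:lower}.

If $d=1$, the first vertex of a maximal active segment of direction $e_i$ has at most one active predecessor, so it is primary. Each such segment gives one exit. Hence, $N(P)\leq2n$, and Lemma \ref{lem:animals} with $\lambda=\lambda_0$ completes (b).

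For (c), the function $\max(1,x)^de^{-cx}$ is bounded on $[0,\infty)$. We sum Proposition \ref{prop:upper} over the $Dn+1$ possible costs, and enlarge $C$ to cover small $n$.
\end{proof}

The logarithm has a simple origin. The number of available positions per stimulus grows like $r^d/n$, while each unit of cost removes a fixed power of $n$ from the count. The two effects balance when $r$ has order $n/\log n$. Because our bounds match, this is also the scale of a typical cascade.

\begin{theorem}[Typical cascades]\label{thm:typical}
Consider a free network with $d\geq2$, and let $n$ be large. All but at most $e^{-n}M(n)$ of the groups $P$ of size $n$ satisfy
\[
\frac{c\,n}{\log n}\leq H(P)\leq\frac{C\,n}{\log n},\qquad
c\left(\frac{n}{\log n}\right)^{d}\leq\profit(P)\leq C\left(\frac{n}{\log n}\right)^{d+1}.
\]
Moreover, $(1-e^{-n})M(n)\leq\ch(n)\leq G(n)$. Thus, $\ch(n)^{1/n}$ has order $n^{d-1}/(\log n)^d$, and the displayed bounds hold with probability at least $1-2e^{-n}$ for a uniformly chosen trigger, chinampa or group of size $n$.
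\end{theorem}

\begin{proof}
By Propositions \ref{prop:lower} and \ref{prop:upper}, there is a constant $K$ such that at most $\frac12e^{-n}M(n)$ groups have cost greater than $K\tau$. For fixed $\delta>0$, Lemma \ref{lem:animals} with $\lambda=1/(\delta\Phi)$ shows that at most $(C\delta\Phi)^n$ groups have $N(P)\leq\delta\tau^d$. We choose $\delta$ so that this is also at most $\frac12e^{-n}M(n)$.

Let $P$ be any other group, and write $H=H(P)$. If $H\geq2\sqrt n$, the power of two in $(H/2,H]$ shows that $r(P)>H/2$. Hence, $H\leq C\tau$. On the other hand, \eqref{eq:surface} gives
\[
\delta\tau^d\leq N(P)\leq o(\tau^d)+CK\tau H^{d-1},
\]
so $H\geq c\tau$. Finally, $N(P)/D\leq|[P]|\leq H^D$ and $n=o(\tau^d)$, which gives the bounds on the profit. The triggers that satisfy them are chinampas by Proposition \ref{prop:spike}.
\end{proof}

\section{Low-Noise Series}\label{sec:noise}

Adding noise to the model is one of the directions proposed in \cite{Chin}. In this section, the network is free and $d\geq2$, which includes Toom's automaton. Let $f(X)$ be one if $0\in[X]$ and zero otherwise. We study two probabilities as $p$ decreases to zero:

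\begin{itemize}
\item Given a \emph{profile} $\omega\in[0,2]^{\Z^D}$, let $X$ contain each vertex $v$ independently with probability $p\,\omega_v$. We put $\rho_\omega(p)=\E f(X)$.
\item Given $\kappa\in[0,1]$, let $X=X_p$. Form $X'$ by keeping the state of each vertex with probability $\kappa$ and resampling it otherwise, independently. We put $J_\kappa(p)=\E f(X)f(X')$. This is the probability that the origin fires in both of two runs whose noises have correlation $\kappa$.
\end{itemize}

For a finite set $Q$, define $\mu(Q)=\sum_{R\subseteq Q}(-1)^{|Q\setminus R|}f(R)$. By inclusion-exclusion, $f(X)=\sum_{Q\subseteq X}\mu(Q)$ for finite $X$. If some $w\in Q$ belongs to no trigger contained in $Q$, then the terms $R$ and $R\cup\{w\}$ cancel and $\mu(Q)=0$. By Proposition \ref{prop:spike}, each set of size $n$ with $\mu(Q)\neq0$ therefore lies in $\Lambda_n$. Since $\mu(Q)=1$ for every trigger,
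\begin{equation}\label{eq:squares}
\sum_{|Q|=n}\mu(Q)^2\geq M(n),\qquad\text{where }M(n)^{1/n}\longrightarrow\infty .
\end{equation}

\begin{lemma}\label{lem:series}
As $p\downarrow0$, the functions $\rho_\omega$ and $J_\kappa$ have asymptotic series $\sum_{n\geq1}a_n(\omega)p^n$ and $\sum_{n\geq1}b_n(\kappa)p^n$. Here,
\[
a_n(\omega)=\sum_{|Q|=n}\mu(Q)\prod_{v\in Q}\omega_v,
\]
and $b_n$ is a polynomial of degree $n$ with leading coefficient $\sum_{|Q|=n}\mu(Q)^2$.
\end{lemma}

\begin{proof}
If $f(X)\neq f(X\cap\Lambda_\ell)$, then $X$ contains a trigger that is not contained in $\Lambda_\ell$. In that case, an active directed path with $\ell$ vertices ends at $0$. By Lemma \ref{lem:tail}, discarding the stimuli outside $\Lambda_\ell$ changes $\rho_\omega$ and $J_\kappa$ by at most $2(2p)^{c\ell}$ when $2p\leq\lambda_0$. The two functions then become the polynomials
\[
\sum_{Q\subseteq\Lambda_\ell}\mu(Q)\,p^{|Q|}\prod_{v\in Q}\omega_v
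\quad\text{and}\quad
\sum_{Q,Q'\subseteq\Lambda_\ell}\mu(Q)\mu(Q')\,p^{|Q\cup Q'|}\bigl(\kappa+(1-\kappa)p\bigr)^{|Q\cap Q'|}.
\]
Their coefficients of $p^n$ do not depend on $\ell$ once $\ell\geq n$. As $\ell$ is arbitrary, this gives the asymptotic series. A term containing $p^n\kappa^j$ requires $j\leq|Q\cap Q'|\leq|Q\cup Q'|\leq n$. For $j=n$, this forces $Q=Q'$ and $|Q|=n$.
\end{proof}

For part (b) below, we use P\'olya's inequality \cite{AZ}: the set of real numbers at which a monic polynomial of degree $n$ has absolute value at most $\varepsilon^n$ has measure at most $4\varepsilon$. Deducing generic divergence from polynomial dependence on a parameter is a familiar device; see \cite{PM}.

\begin{theorem}\label{thm:noise}
Consider a free network with $d\geq2$.
\begin{itemize}
\item[(a)] Let $0<\delta\leq1$. The series of $\rho_\omega$ has radius of convergence zero for a dense $G_\delta$ set of profiles in $[1-\delta,1+\delta]^{\Z^D}$, with the product topology.
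\item[(b)] The series of $J_\kappa$ has radius of convergence zero for Lebesgue-almost every $\kappa\in[0,1]$.
\end{itemize}
For these $\omega$ and $\kappa$, the functions $\rho_\omega$ and $J_\kappa$ have no analytic extension to a neighborhood of $p=0$.
\end{theorem}

\begin{proof}
A series without constant term has positive radius of convergence exactly when, for some positive integer $K$, its $n$th coefficient is at most $K^n$ in absolute value for all $n$. Fix $K$.

(a) The set of profiles with $|a_n(\omega)|\leq K^n$ for all $n$ is closed in the product topology. If it has an interior point, it contains a product of intervals whose lengths are all at least some $\eta>0$. Choose the $\omega_v$ independently and uniformly in these intervals. The products $\prod_{v\in Q}(\omega_v-\E\omega_v)$ are orthogonal. In the expansion of $a_n$ in these products, the coefficient of a set $Q$ of size $n$ is $\mu(Q)$. Hence,
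\[
K^{2n}\geq\E\,a_n(\omega)^2\geq(\eta^2/12)^nM(n),
\]
which contradicts \eqref{eq:squares}. Baire's theorem gives the claim.

(b) By Lemma \ref{lem:series} and P\'olya's inequality, the set of $\kappa$ with $|b_n(\kappa)|\leq K^n$ has measure at most $4K/M(n)^{1/n}$. This tends to zero, so the intersection of these sets over $n$ is a null set.

Finally, the Taylor series of an analytic extension would coincide with the asymptotic series.
\end{proof}

\section{Conclusions}

For every free homogeneous network of threshold two, we determined the number of triggers of size $n$ up to a factor exponential in $n$, and we showed that the other homogeneous networks have infinitely many triggers of some size. Among the free networks, exponential growth occurs only for two inputs, as on the path. With three or more inputs, the growth is superexponential, almost every trigger is a chinampa of superlinear profit, and its duration has order $n/\log n$. For Toom's automaton, the minimal causes of an error are thus far more numerous than the contours that prove its stability.

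Several questions remain. We do not know whether $M(n)^{1/n}(\log n)^d/n^{d-1}$ converges, and Theorem \ref{thm:typical} leaves a factor of $n/\log n$ between the bounds on the typical profit. Theorem \ref{thm:noise} does not decide whether the firing probability for a single run at a constant rate, which is the case $\omega\equiv1$ or $\kappa=1$, is analytic at zero. That would require control of the signed sums $\sum_{|Q|=n}\mu(Q)$. Finally, both of our bounds use Lemma \ref{lem:join}, which depends on the threshold being two, so the networks of threshold three suggested in \cite{Chin} need a further idea.

\begin{thebibliography}{99}

\bibitem{AZ} M. Aigner and G. M. Ziegler, \textit{Proofs from THE BOOK}, Springer, chapter ``A theorem of P\'olya on polynomials''.

\bibitem{Bas} J. Bassil, Counterexamples to the site-percolation analogues of the Easo--Severo--Tassion cutset theorems, arXiv:2608.29940.

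\bibitem{BS} P. Berman and J. Simon, Investigations of fault-tolerant networks of computers, \textit{Proc. 20th ACM Symposium on Theory of Computing} (1988), 66--77.

\bibitem{Chin} E. Dolores-Cuenca, J. A. Arciniega-Nev\'arez, A. Nguyen, A. Y. Zou, L. Van Popering, N. Crock, G. Erlebacher and J. L. Mendoza-Cortes, Polychrony as chinampas, arXiv:2103.15265.

\bibitem{EST} P. Easo, F. Severo and V. Tassion, Counting minimal cutsets and $p_c<1$, preprint, 2024.

\bibitem{EPST} A. Elvey Price, J. Schabanel and P. Th\'evenin, Stretched exponential asymptotics for bases of triangular bootstrap percolation, arXiv:2607.18901.

\bibitem{Gacs} P. G\'acs, A new version of Toom's proof, arXiv:2105.05968.

\bibitem{Gri} G. Grimmett, \textit{Percolation}, 2nd ed., Springer, 1999.

\bibitem{HT} I. Hartarsky and F. Toninelli, Kinetically constrained models out of equilibrium, arXiv:2212.08437.

\bibitem{Izh} E. M. Izhikevich, Polychronization: computation with spikes, \textit{Neural Computation} 18 (2006), 245--282.

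\bibitem{Kes} H. Kesten, \textit{Percolation Theory for Mathematicians}, Birkh\"auser, 1982.

\bibitem{MM} W. L. Maier and B. N. Miller, A minimal model for the study of polychronous groups, arXiv:0806.1070.

\bibitem{Mor} R. Morris, Minimal percolating sets in bootstrap percolation, arXiv:math/0702370.

\bibitem{PM} R. P\'erez-Marco, Convergence or generic divergence of the Birkhoff normal form, \textit{Ann. of Math.} 157 (2003), 557--574.

\bibitem{SST} J. M. Swart, R. Szab\'o and C. Toninelli, Peierls bounds from Toom contours, arXiv:2202.10999.

\bibitem{Toom} A. L. Toom, Stable and attractive trajectories in multicomponent systems, \textit{Advances in Probability} 6, Dekker, 1980, 549--575.

\end{thebibliography}

\end{document}
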